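# The Price of Continuity in the Stabilization of Nonholonomic Systems of Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth driftless systems with $m$ linearly independent control vector fields which, together with their first Lie brackets, span $\mathbb R^n$, $n>m$. The extremum seeking scheme of Grushkovskaya and Zuyev drives such a system to a set-point by an oscillating feedback that is continuous in the state. We ask how much longer than the shortest admissible path the trajectories of a continuous stabilizer must be. For initial states tending to the set-point, the best worst-case ratio always lies between $1.12$ and $\sqrt m$. It equals $\sqrt2$ if $n=m+1$, as for the Brockett integrator and the unicycle, and $\sqrt m$ if $n=m(m+1)/2$. The lower bounds cover every control law whose input depends continuously on the initial state and whose trajectories converge locally uniformly. The upper bounds are approached by continuous periodic feedback with sampling. For the $m$-input Brockett integrator, we also prove that the least number of frequencies in a sampled trigonometric stabilizer with continuous coefficients is $m-1$.

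## 1 Introduction

Brockett [4] showed that a nonholonomic system

$$
\dot x=\sum_{i=1}^m u_if_i(x),\qquad x\in D\subseteq\mathbb R^n,\quad m<n, \tag{1}
$$

with linearly independent $f_i$ has no continuous time-invariant stabilizer. One can give up continuity [6], and then build the feedback from optimal trajectories [18, 20]. Alternatively, one can keep continuity and let the feedback depend on time [8, 15, 21].

The extremum seeking scheme of Grushkovskaya and Zuyev [12] takes the second route. Its outer loop moves a set-point $\xi$. Its inner loop, adapted from [11, 21], steers $x$ to $\xi$ by a sampled trigonometric feedback with continuous coefficients and one frequency per Lie bracket. The resulting trajectories make many turns. This raises the question of how much of that motion, and how many of those frequencies, are forced by continuity alone.

We know of no earlier work on this question.

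- The topological obstructions of [4, 7] and their recent quantitative form [5] concern time-invariant feedback.
- Work on time-varying feedback, from [15] to [10], optimizes the rate of convergence. Homogeneous exponential stabilizers [15] give a finite ratio of path length to distance, with an unspecified constant.
- Open-loop optimal and sinusoidal steering are studied in [3, 9, 14, 17].
- Geodesic complexity [19] counts the continuous pieces that an exactly optimal planner needs.

Closest to our method is the work of Agrachev, Gentile and Lerario [1] on the topology of admissible paths with bounded energy and *fixed* endpoints. The multiply traversed circles that determine our constants appear there as critical curves.

In this paper we answer the question for systems of degree two. For initial states near the set-point, we construct a continuous sampled feedback whose trajectories are at most $\sqrt m+\eta$ times longer than the shortest ones, with $\eta>0$ arbitrary. The constant depends neither on $n$ nor on the vector fields. If $n=m(m+1)/2$, no continuous strategy (Definition 2) improves on $\sqrt m$, even with memory and arbitrary time dependence. If $n=m+1$, the sharp constant is $\sqrt2$. No system of the class admits a constant below $1.12$.

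We also reduce the $n-m$ fast frequencies of [12] to at most $m-1$. For sampled feedback with continuous coefficients, we show that this number is optimal on the $m$-input Brockett integrator.

Section 2 fixes the notation and states the problems. The feedback laws and the theorems are in Section 3, followed by examples in Section 4 and open questions in Section 5. Appendix A collects five lemmas, and Appendix B proves the theorems.

## 2 Preliminaries

### 2.1 Notations and Definitions

- $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ is the norm of $L^2=L^2([0,1];\mathbb R^m)$.
- $L_fg=\frac{\partial g}{\partial x}f$ and $[f,g]=L_fg-L_gf$.
- $\mathfrak{so}(m)$ is the space of real skew-symmetric matrices, and $v\wedge w=vw^\top-wv^\top$.
- $|Z|=(Z^\top Z)^{1/2}$, so $\operatorname{tr}|Z|$ is the nuclear norm of $Z$.
- $C$ denotes a positive constant that may change from line to line.

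For a control $u\in L^1([0,T];\mathbb R^m)$, put $X(t)=\int_0^tu$. The *length*, *displacement* and *area* of $u$ are

$$
\ell(u)=\int_0^T\|u\|\,dt,\qquad a(u)=X(T),\qquad A(u)=\frac12\int_0^TX\wedge u\,dt .
$$

These quantities, and the endpoint of (1), do not change when the path $X$ is reparametrized. On $[0,1]$ we have $\ell(u)\le\|u\|_2$, with equality at constant speed. A *loop* is a control with $a(u)=0$. A concatenation $u*v$ satisfies

$$
a(u*v)=a(u)+a(v),\qquad A(u*v)=A(u)+A(v)+\tfrac12a(u)\wedge a(v). \tag{2}
$$

**Definition 1** ([6, 12]). Let $t_j=j\varepsilon$. A *$\pi_\varepsilon$-solution* of (1) with feedback $\varphi$ is a solution with $u(t)=\varphi(x(t_j),\xi(t_j),t)$ on each interval $[t_j,t_{j+1})$.

The set-point $\xi$ is constant everywhere except in Corollary 1.

**Definition 2.** A *continuous strategy* at $\xi$ assigns a control $u_{x^0}\in L^1_{\rm loc}([0,\infty);\mathbb R^m)$ to each $x^0$ in a punctured neighborhood of $\xi$, so that:

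1. for every $T$, the map $x^0\mapsto u_{x^0}|_{[0,T]}$ is continuous into $L^1$;
2. the corresponding solutions of (1) tend to $\xi$, uniformly for $x^0$ in compact sets.

Every continuous time-periodic feedback that makes $\xi$ asymptotically stable gives a continuous strategy. This holds for $\pi_\varepsilon$-solutions, and for classical solutions if they are unique in forward time. The definition also admits non-periodic and dynamic controllers.

### 2.2 Problem statement & Main idea

Throughout, $D$ is a domain, $f_i\in C^\infty(D;\mathbb R^n)$, and $2\le m<n$. We assume that, for some set $S_2$ of $n-m$ pairs $i<j$,

$$
\mathcal F(x)=\Big(f_1(x)\ \dots\ f_m(x)\ \ \big([f_i,f_j](x)\big)_{(i,j)\in S_2}\Big)\quad\text{is invertible in }D. \tag{3}
$$

Near any point, this says that the $f_i$ are independent and span $\mathbb R^n$ together with their first brackets. The sub-Riemannian distance $d(x,\xi)$ is the infimum of $\ell(u)$ over the controls that steer $x$ to $\xi$.

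**Problem 1.** Find the *price of continuity*

$$
P(\xi)=\inf\ \limsup_{x^0\to\xi}\ \frac{1}{d(x^0,\xi)}\int_0^\infty\|u_{x^0}(t)\|\,dt,
$$

where the infimum is taken over all continuous strategies at $\xi$.

Without the continuity requirement, this infimum would be $1$.

**Problem 2.** Find the least $N$ for which a feedback

$$
\varphi=c_0(x)+\operatorname{Re}\sum_{k=1}^Nc_k(x)e^{2\pi \mathrm i\kappa_kt/\varepsilon},\qquad \kappa_k\in\mathbb N, \tag{4}
$$

with continuous coefficients $c_0(x)\in\mathbb R^m$, $c_k(x)\in\mathbb C^m$, makes $\xi$ asymptotically stable for $\pi_\varepsilon$-solutions.

Our approach has two parts.

(1) *Averaging.* Nearly optimal controls can be chosen locally and glued by a partition of unity, as in Michael's selection theorem [16]. The area is quadratic in the control, so the average $\bar v$ misses part of it. The missing part is bounded by the variance $V$ of the glued controls, and a loop of length about $\sqrt{(m-1)V}$ restores it continuously. Since $\|\bar v\|_2^2+V\approx d^2$, the Cauchy–Schwarz inequality gives the factor $\sqrt m$.

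(2) *Obstruction.* For $n=m(m+1)/2$, we consider the targets reached by planar circular arcs. An Euler class forces $m-1$ shifted Fourier coefficients of the control to vanish at one of these targets. This multiplies the energy by at least $m$.

## 3 Main results

### 3.1 Control design

**Loops with prescribed area.** For $Z\in\mathfrak{so}(m)$, the Hermitian matrix $H=|Z|+\mathrm iZ$ is positive semidefinite. Split off its last row and column, and define $c_1,\dots,c_{m-1}\in\mathbb C^m$ by

$$
H=\begin{pmatrix}R^2&h\\ h^*&H_{mm}\end{pmatrix},\quad R=R^*\ge0,\qquad 
\mathcal C=(c_1\ \dots\ c_{m-1})=\begin{pmatrix}R\\ (R^+h)^*\end{pmatrix},
$$

where $R^+$ is the pseudoinverse. Put

$$
w_Z(t)=\operatorname{Re}\sum_{k=1}^{m-1}\sqrt{4\pi k}\;c_k\,e^{2\pi\mathrm ikt}.
$$

By Lemma 1, $w_Z$ is a loop of area $Z$ and depends continuously on $Z$.

**A feedback with $m-1$ frequencies.** For $z\in\mathbb R^{n-m}$, let $\iota z=\sum_{(i,j)\in S_2}z_{ij}\,e_i\wedge e_j$. Using the coefficient vector of [12], we set

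$$
\varphi(x,\xi,t)=a+\frac1{\sqrt\varepsilon}\,w_{\iota z}\Big(\frac t\varepsilon\Big),\qquad (a,z)=-\gamma_1\mathcal F^{-1}(x)(x-\xi). \tag{5}
$$

**A feedback with short trajectories.** Let $\mathcal G(x)$ consist of the last $n-m$ rows of $\mathcal F^{-1}(x)$, and put

$$
B_xZ=\mathcal G(x)\sum_{i<j}Z_{ij}[f_i,f_j](x),\qquad Q_x(a)=\frac12\,\mathcal G(x)\sum_{i,j}a_ia_jL_{f_i}f_j(x).
$$

Then $B_x\iota=I$. Define coordinates $\Theta_x(\xi)=(a,z)\in\mathbb R^m\times\mathbb R^{n-m}$ by

$$
\big(a,\ z+Q_x(a)\big)=\mathcal F^{-1}(x)(\xi-x).
$$

The nilpotent approximation of (1) at $x$ has the endpoint map, distance and dilations

$$
\hat E_x(u)=\big(a(u),B_xA(u)\big),\qquad \hat d_x(q)=\inf\{\ell(u):\hat E_x(u)=q\},\qquad \Lambda_s(a,z)=(sa,s^2z).
$$

Fix a compact set $K\subset D$, a compact neighborhood $K'\subset D$ of $K$, and a tolerance $\tau>0$. Let

$$
\Sigma=\{\zeta=(x,a,z):\ x\in K',\ \|a\|+\|z\|^{1/2}=1\}.
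$$

For $v\in C([0,1];\mathbb R^m)$, write $v^\zeta=v-a(v)+a$. Choose finitely many such controls $v_j$ and a continuous partition of unity $\chi_j$ on $\Sigma$ so that

$$
\|v_j^\zeta\|_2^2<\hat d_x(a,z)^2+\tau,\qquad \|B_xA(v_j^\zeta)-z\|<\tau\qquad\text{whenever }\chi_j(\zeta)>0. \tag{6}
$$

Step 1 of Appendix B shows that this is possible. Put

$$
\bar v=\sum_j\chi_j(\zeta)v_j^\zeta,\qquad Z_1=\sum_j\chi_j(\zeta)A(v_j^\zeta-\bar v),\qquad Z_2=Z_1+\iota\big(z-B_x(A(\bar v)+Z_1)\big).
$$

Let $U(x,a,z)=\bar v*w_{Z_2}$. We place this control on $[0,1]$ by a fixed $C^1$ time change whose derivative vanishes at the ends of both pieces, and continue it periodically in time. We extend $U$ to $K'\times\mathbb R^n$ by $U(x,\Lambda_sq)=sU(x,q)$ for $s\ge0$. The feedback is

$$
\varphi(x,\xi,t)=\frac1\varepsilon\,U\big(x,\Theta_x(\xi)\big)\Big(\frac t\varepsilon\Big). \tag{7}
$$

Both (5) and (7) are continuous in $(x,\xi,t)$, are $\varepsilon$-periodic in $t$, and vanish at $x=\xi$.

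### 3.2 Stability and optimality

All statements are made under the assumptions of Section 2.2.

**Theorem 1.** *For every compact $K\subset D$ and every $\eta>0$, there are $\tau,\delta,C>0$ with the following property. For any $\varepsilon>0$, $\xi\in K$ and $\|x^0-\xi\|\le\delta$, the $\pi_\varepsilon$-solution of (1), (7) satisfies*

$$
d(x(t),\xi)\le C\,2^{-t/\varepsilon}d(x^0,\xi),\qquad \int_0^\infty\|u(t)\|\,dt\le(\sqrt m+\eta)\,d(x^0,\xi).
$$

*If $n=m+1$ and $K=\{\xi\}$, a modification of the loop $w_{Z_2}$ gives the same result with $\sqrt2$ in place of $\sqrt m$.*

Our main result shows that both constants are sharp.

**Theorem 2.** *Let $p_0=\big(1+\frac1\pi\arctan\frac\pi3\big)^{1/2}=1.121\ldots$ For every $\xi\in D$:*

*(a) $p_0\le P(\xi)\le\sqrt m$;*

*(b) $P(\xi)=\sqrt2$ if $n=m+1$;*

*(c) $P(\xi)=\sqrt m$ if $n=m(m+1)/2$.*

For Problem 2, we use the $m$-input Brockett integrator

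$$
\dot X=u,\qquad \dot Z=\tfrac12X\wedge u,\qquad x=(X,Z)\in\mathbb R^m\times\mathfrak{so}(m). \tag{8}
$$

**Theorem 3.** *(a) For every compact $K\subset D$, there are $\delta,C>0$ with the following property. If $0<\gamma_1\varepsilon\le1$, $\xi\in K$ and $\|x^0-\xi\|\le\delta$, then the $\pi_\varepsilon$-solution of (1), (5) satisfies*

$$
\|x(t_{j+1})-\xi\|\le\Big(1-\frac{\gamma_1\varepsilon}2\Big)\|x(t_j)-\xi\|,\qquad \|x(t)-x(t_j)\|\le C\|x(t_j)-\xi\|^{1/2}
$$

*for all $j$ and $t\in[t_j,t_{j+1}]$. Thus $m-1$ frequencies always suffice.*

*(b) If a feedback (4) makes the origin of (8) locally asymptotically stable for $\pi_\varepsilon$-solutions, then $N\ge m-1$.*

**Remark 1.** Every $Z\in\mathfrak{so}(m)$ is the area of a loop with $\lfloor m/2\rfloor$ frequencies [3, 9]. So the bound in (b) comes from continuity, and not from a lack of controllability.

Either feedback can serve as the inner loop in [12]. The outer loop there is

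$$
\dot\xi_j=\sqrt{\frac{4\pi k_j}\mu}\Big(g_j(J(x))\cos\frac{2\pi k_jt}\mu+g_{j+n}(J(x))\sin\frac{2\pi k_jt}\mu\Big),\qquad j=1,\dots,n, \tag{9}
$$

with distinct $k_j\in\mathbb N$ and $g_jg_{j+n}'-g_j'g_{j+n}=-\gamma_2<0$.

**Corollary 1.** *Let $g_1,\dots,g_{2n}\in C^2(\mathbb R)$, $J\in C^2(D)$ and $x^*\in D$. Suppose that, with positive constants,*

$$
\sigma_{11}\|x-x^*\|^2\le J(x)-J^*\le\sigma_{12}\|x-x^*\|^2,\qquad \|\nabla J(x)\|^2\ge\sigma_{21}(J(x)-J^*)\quad\text{in }D.
$$

*Put $\beta=\sqrt{\sigma_{12}/\sigma_{11}}$ and $\lambda=\gamma_2\sigma_{21}/4$. Let $K\subset D$ be a closed ball about $x^*$ of radius greater than $\beta\delta_0$. Let $\varphi$ be the feedback (7) from Theorem 1, or (5) with $\gamma_1=1/\varepsilon$. Given $\rho>0$, for all small $\mu$ and all $\varepsilon\le\bar\varepsilon(\mu)$, the $\pi_\varepsilon$-solutions of (1), (9) with $\xi(0)=x^0$ and $\|x^0-x^*\|\le\delta_0$ satisfy*

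$$
\|x(t)-x^*\|\le\beta\|x^0-x^*\|e^{-\lambda t}+\rho\qquad\text{for all }t\ge0 .
$$

The proofs are in Appendix B.

## 4 Examples

The Brockett integrator used in [12] and the unicycle both have $m=2$ and $n=3$, so $P\equiv\sqrt2$. Every continuous strategy for parking a unicycle therefore travels more than $41\%$ farther than necessary from some states arbitrarily close to the target.

For system (8), the expansion (10) below is exact, $Q_x=0$, and $B_x$ is the identity. Hence $U$ can be chosen independent of $x$. Feedback (7) then steers any state to any set-point in one period, along a path of length at most $(\sqrt m+\eta)d$.

For comparison, apply the stabilizer of [12] to (8), with $\xi=0$ and $g=\gamma_1\varepsilon\in(0,1]$. Its frequencies are distinct, so some pair $(i,j)$ has a frequency $\kappa\ge m(m-1)/2$. Start at $X=0$, $Z=-s\,e_i\wedge e_j$ with $s>0$. By Lemma 1(a), the distance to the origin is $\sqrt{4\pi s}$, attained by a circle. In period number $k=0,1,\dots$, the feedback traces a $\kappa$-fold circle of total length $\sqrt{4\pi\kappa g(1-g)^ks}$. The ratio of length to distance is thus

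$$
\frac{\sqrt{\kappa g}}{1-\sqrt{1-g}}\ \ge\ \sqrt{\frac{m(m-1)}2}.
$$

For $m=10$, that stabilizer uses $45$ frequencies and has a ratio above $6.7$. The optimal values are $9$ frequencies, attained by (5), and the ratio $\sqrt{10}\approx3.16$, approached by (7).

## 5 Conclusions & Future work

Time dependence removes Brockett's obstruction to stabilization, but a fixed excess of path length remains. We have found this excess exactly in the smallest and largest dimensions allowed by (3), and bounded it in the others.

Three questions remain open:

- We do not know whether $p_0$ in Theorem 2(a) can be replaced by $\sqrt2$.
- Our lower bounds on length include classical solutions, whereas the matching feedback uses sampling. We do not know whether a static feedback without sampling can approach the same constants.
- The averaging argument relies on the endpoint map being quadratic to leading order, so systems of higher degree need another method.

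## A Auxiliary results

Part (a) of the first lemma is a classical isoperimetric inequality, cf. [3, 9].

**Lemma 1.** *(a) Every loop $w\in L^2$ satisfies $2\pi\operatorname{tr}|A(w)|\le\|w\|_2^2$.*

*(b) The map $Z\mapsto w_Z$ is continuous into $C([0,1];\mathbb R^m)$, and*

$$
w_{s^2Z}=sw_Z\ \ (s\ge0),\qquad A(w_Z)=Z,\qquad \|w_Z\|_2^2\le2\pi(m-1)\operatorname{tr}|Z|.
$$

*Proof.* Any loop can be written as $w=\operatorname{Re}\sum_{k\ge1}\sqrt{4\pi k}\,c_ke^{2\pi\mathrm ikt}$. Integration gives

$$
A(w)=\sum_k\operatorname{Im}(c_kc_k^*),\qquad \|w\|_2^2=2\pi\sum_kk\|c_k\|^2,
$$

where $\operatorname{Im}$ is taken entrywise. The matrix $\operatorname{Im}(cc^*)=(cc^*-\bar c\,\bar c^*)/(2\mathrm i)$ has nuclear norm at most $\|c\|^2$. This proves (a).

For (b), we first show that $\mathcal C\mathcal C^*=H$. Since $H\ge0$, the vector $h$ lies in the range of $R$, and

$$
H=\mathcal C\mathcal C^*+\sigma e_me_m^\top
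$$

with Schur complement $\sigma\ge0$. If $\sigma>0$, the real vector $e_m$ lies in the range of $H$, and hence also in the range of $\bar H$. But these ranges are orthogonal, because $H\bar H=|Z|^2+Z^2=0$. So $\sigma=0$.

It follows that $A(w_Z)=\operatorname{Im}H=Z$ and $\sum_k\|c_k\|^2=\operatorname{tr}|Z|$, which gives the norm bound. Homogeneity is clear from the definition.

The matrices $H$ and $R$ are continuous in $Z$. If $Z_j\to Z$, the vectors $R_j^+h_j$ are bounded. Every limit point $g$ of them satisfies $Rg=h$ and $\|g\|^2=H_{mm}=\|R^+h\|^2$. The least-norm solution of $Rg=h$ is unique, so $g=R^+h$. Thus $\mathcal C$ is continuous. ∎

Let $E_x(u)$ be the endpoint of (1) started at $x$. Uniformly for $x\in K'$ and small $\ell=\ell(u)$, the Chen–Fliess expansion gives

$$
E_x(u)=x+\sum_ia_if_i(x)+\sum_{i<j}A_{ij}[f_i,f_j](x)+\frac12\sum_{i,j}a_ia_jL_{f_i}f_j(x)+O(\ell^3), \tag{10}
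$$

where $a=a(u)$ and $A=A(u)$. Consequently,

$$
\Theta_x(E_x(u))=\hat E_x(u)+\big(O(\ell^2),O(\ell^3)\big). \tag{11}
$$

The next lemma is standard [2]. We prove the uniform version that we need.

**Lemma 2.** *(a) The function $\hat d_x(q)$ is continuous in $(x,q)$ and satisfies $\hat d_x(\Lambda_sq)=s\hat d_x(q)$. For $x\in K'$, the value $\hat d_x(a,z)$ lies between two positive multiples of $\|a\|+\|z\|^{1/2}$.*

*(b) $d(x,\xi)=(1+o(1))\,\hat d_x(\Theta_x(\xi))$ as $\|x-\xi\|\to0$, uniformly for $\xi\in K$. In particular, $\|x-\xi\|/C\le d(x,\xi)\le C\|x-\xi\|^{1/2}$ for $x$ near $\xi$.*

*(c) If $\xi\in K$, $x\in K'$, $\hat E_x(u)=\Theta_x(\xi)$ and $\ell(u)$ is small, then $d(E_x(u),\xi)\le C\ell(u)^{3/2}$.*

*Proof.* (a) Homogeneity follows from $\hat E_x(su)=\Lambda_s\hat E_x(u)$. The lower bound follows from $\|a(u)\|\le\ell$ and $\|A(u)\|\le C\ell^2$. A segment followed by $w_{\iota z}$ gives the upper bound.

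For continuity, let $\hat E_x(u)=(a,z)$. To reach $(a',z')$ with base point $x'$, append the segment $a'-a$ and then the loop $w_{\iota e}$, where

$$
e=z'-B_{x'}\big(A(u)+\tfrac12a\wedge(a'-a)\big).
$$

The added length tends to zero with the distance between $(x,a,z)$ and $(x',a',z')$, uniformly on compact sets and for bounded $\ell(u)$.

(b), (c) Put $\varrho(x,\xi)=\hat d_x(\Theta_x(\xi))$. Let $\hat E_x(u)=\Theta_x(\xi)$ and $x'=E_x(u)$. By (10),

$$
\mathcal F^{-1}(x)(\xi-x')=\big(O(\ell^2),O(\ell^3)\big).
$$

Since $\mathcal F^{-1}(x')\mathcal F(x)=I+O(\ell)$, the same bound holds for $\Theta_{x'}(\xi)$. Hence $\varrho(x',\xi)\le C\ell^{3/2}$. Iterating with controls of length at most $\varrho+\varrho^{3/2}$ and concatenating them, we get $d\le\varrho+O(\varrho^{3/2})$. This proves (c) and one half of (b).

Conversely, let $u$ steer $x$ to $\xi$ with small length $\ell$. By (11), $\Lambda_{1/\ell}\Theta_x(\xi)=\hat E_x(u/\ell)+O(\ell)$. Uniform continuity of $\hat d$ on compact sets gives $\varrho\le(1+o(1))\ell$. ∎

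For a planar control $u\in L^2([0,1];\mathbb C)$, put

$$
\mathcal A(u)=\frac12\operatorname{Im}\int_0^1\bar Xu\,dt,\qquad \hat u(\omega)=\int_0^1u\,e^{-\mathrm i\omega t}dt,\qquad 
W_\theta(u)=2\theta\mathcal A(u)+\frac\theta2\cot\frac\theta2\,|a(u)|^2,
$$

for $0<\theta<2\pi$. Here $\mathcal A(u)$ is the entry $A_{12}(u)$. We also set $W_0(u)=|a(u)|^2$ and, for loops only, $W_{2\pi}(u)=4\pi\mathcal A(u)$. The expression $W_\theta$ is the classical lower bound for the squared distance on the Heisenberg group [9, 14]. We need its spectral form.

**Lemma 3.** *For $0<\theta\le2\pi$,*

$$
W_\theta(u)=\sum_{k\in\mathbb Z}\frac{\theta}{\theta+2\pi k}\,|\hat u(\theta+2\pi k)|^2, \tag{12}
$$

*where the term $k=-1$ is omitted if $\theta=2\pi$. For all $\theta\in[0,2\pi]$ we have $W_\theta(be^{\mathrm i\theta t})=|b|^2$. If $N\ge1$ and $\hat u(\theta+2\pi k)=0$ for $0\le k<N$, then*

$$
W_\theta(u)\le\frac\theta{\theta+2\pi N}\|u\|_2^2 . \tag{13}
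$$

*Proof.* Let $Y=X+a(u)/(e^{\mathrm i\theta}-1)$, or $Y=X$ if $\theta=2\pi$. Then $Y(1)=e^{\mathrm i\theta}Y(0)$ and $W_\theta(u)=\theta\operatorname{Im}\int_0^1\bar Yu\,dt$. For $\omega=\theta+2\pi k$, integration by parts gives $\hat u(\omega)=\mathrm i\omega\hat Y(\omega)$. The functions $e^{\mathrm i\omega t}$ form an orthonormal basis, so Parseval's identity yields (12). The other claims follow from (12), and are immediate for $\theta=0$. ∎

Let $G$ be the manifold of oriented $2$-planes in $\mathbb R^m$. It has dimension $2(m-2)$. Each $\Pi\in G$ is a complex line, with $\mathrm i$ acting as the positive quarter turn. These lines form a bundle $\mathcal L\to G$. We write $v_\Pi$ for the orthogonal projection of $v$ onto $\Pi$, and put

$$
M_0=\{(\Pi,b):\ \Pi\in G,\ b\in\Pi,\ \|b\|\le1\}.
$$

**Lemma 4.** *(a) For a suitable orientation of $G$, the bundle $\mathcal L^{\oplus(m-2)}$ has Euler number $2$.*

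*(b) Let $\sigma_0,\dots,\sigma_{m-2}$ be continuous on $M_0$, with $\sigma_k(\Pi,b)\in\Pi$. If $\|\sigma_0(\Pi,b)-b\|<1$ whenever $\|b\|=1$, then the $\sigma_k$ have a common zero.*

*Proof.* (a) This is the familiar fact that the complex quadric $G$ has degree two. Planes near $\Pi$ are graphs of linear maps $T:\Pi\to\Pi^\perp$. The assignment $T\mapsto T^\top$ identifies the tangent space with the complex vector space $\operatorname{Hom}_{\mathbb R}(\Pi^\perp,\Pi)$, and so orients $G$.

The section $\big((e_1)_\Pi,\dots,(e_{m-2})_\Pi\big)$ vanishes only at $\operatorname{span}(e_{m-1},e_m)$, with its two orientations. At each of these zeros its derivative is $T^\top\mapsto(T^\top e_j)_{j\le m-2}$. This is a complex-linear isomorphism, so both zeros count positively.

(b) The section $\big(b,(e_1)_\Pi,\dots,(e_{m-2})_\Pi\big)$ over the compact oriented manifold $M_0$ likewise has exactly two zeros, both positive. Its linear homotopy to $(\sigma_0,\dots,\sigma_{m-2})$ has no zeros on $\partial M_0$. The signed number of zeros is invariant under such homotopies, so $(\sigma_0,\dots,\sigma_{m-2})$ must vanish somewhere. ∎

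The last lemma passes from strategies to the nilpotent approximation.

**Lemma 5.** *Let $P(\xi)<p$. Let $M$ be a compact metric space and $q:M\to\mathbb R^n\setminus\{0\}$ a continuous map. Let $\Psi_\zeta$ be bounded linear maps from $L^2$ to a fixed Euclidean space, norm-continuous in $\zeta\in M$. Assume that $\zeta\mapsto\Psi_\zeta\mathcal V(q(\zeta))$ has a zero for every continuous $\mathcal V:q(M)\to L^2$ such that*

$$
\|\hat E_\xi(\mathcal V(q))-q\|<1\quad\text{for all }q\in q(M). \tag{14}
$$

*Then there are $\zeta\in M$ and $u\in L^2$ with*

$$
\hat E_\xi(u)=q(\zeta),\qquad \Psi_\zeta u=0,\qquad \|u\|_2\le p\,\hat d_\xi(q(\zeta)). \tag{15}
$$

*Proof.* Choose $p'<p$ and a strategy whose upper limit in Problem 1 is less than $p'$. The map $x\mapsto\Theta_x(\xi)$ has derivative $-\mathcal F^{-1}(\xi)$ at $\xi$. So for small $s$, the equation $\Theta_x(\xi)=\Lambda_sq$ defines states $x_s(q)\ne\xi$ that are continuous in $q\in q(M)$, with $x_s(q)-\xi=O(s)$.

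By Lemma 2, for small $s$ the controls issued from these states have length at most $p's\,\hat d_\xi(q)$. Truncate them at a common time at which all the trajectories are within $s^3$ of $\xi$, and divide them by $s$. By (11), the resulting controls $u_q$ satisfy

$$
\hat E_\xi(u_q)=q+O(s),\qquad \ell(u_q)\le p'\hat d_\xi(q).
$$

They depend continuously on $q$ in $L^1$.

Next we reparametrize them continuously. Replace $u_q$ by its averages over a uniform grid of $N$ intervals. This does not increase the length. Since the family is compact in $L^1$, the change in $\hat E_\xi(u_q)$ is at most $s$ when $N$ is large. The new path is a polygon whose edges $b_1,\dots,b_N$ are continuous in $q$. Traverse edge $j$ at constant speed in time

$$
\frac{\|b_j\|+s/N}{\sum_i\|b_i\|+s}.
$$

This gives a continuous map $\mathcal V_s:q(M)\to L^2$ with $\hat E_\xi(\mathcal V_s(q))=q+O(s)$ and $\|\mathcal V_s(q)\|_2\le p'\hat d_\xi(q)+s$.

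For small $s$, the assumption provides $\zeta_s$ with $\Psi_{\zeta_s}\mathcal V_s(q(\zeta_s))=0$. Along a sequence $s\to0$, we have $\zeta_s\to\zeta$ and $\mathcal V_s(q(\zeta_s))\rightharpoonup u$ weakly in $L^2$. The primitives then converge uniformly, so displacements and areas converge. Passing to the limit gives (15). ∎

## B Proofs of the main results

***Step 0.*** *A normal form.*

The first component $B^1_\xi$ of $B_\xi$ is a nonzero linear functional on $\mathfrak{so}(m)$. By the normal form of skew-symmetric matrices, there is an orthogonal splitting $\mathbb R^m=\mathbb C^r\oplus\mathbb R^{m-2r}$, written $u=(u^1,\dots,u^r,u^0)$, such that

$$
B_\xi^1A(u)=c\sum_{j=1}^r\alpha_j\mathcal A(u^j),\qquad c>0,\quad 1=\alpha_1\ge\dots\ge\alpha_r>0. \tag{16}
$$

***Step 1.*** *Theorem 1 with the constant $\sqrt m$.*

Given $\zeta\in\Sigma$, take a nearly optimal control for $\hat d_x(a,z)$ at constant speed, and approximate it in $L^2$ by a continuous control $v$. Then the inequalities (6) hold for $v$ at $\zeta$. By Lemma 2(a), they also hold nearby. Compactness of $\Sigma$ gives the $v_j$ and $\chi_j$.

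Both $A$ and $\|\cdot\|_2^2$ are quadratic. With $V=\sum_j\chi_j\|v_j^\zeta-\bar v\|_2^2$, we therefore have

$$
A(\bar v)+Z_1=\sum_j\chi_jA(v_j^\zeta),\qquad \|\bar v\|_2^2+V=\sum_j\chi_j\|v_j^\zeta\|_2^2<\hat d_x(a,z)^2+\tau .
$$

Each $v_j^\zeta-\bar v$ is a loop, so Lemma 1(a) gives $2\pi\operatorname{tr}|Z_1|\le V$. By (6) and the first identity above,

$$
2\pi\operatorname{tr}|Z_2|\le V+C\tau .
$$

Formula (2) and $B_x\iota=I$ give $\hat E_x(U)=(a,z)$. Lemma 1(b) and the Cauchy–Schwarz inequality give

$$
\ell(U)\le\|\bar v\|_2+\sqrt{m-1}\,\sqrt{V+C\tau}\le\sqrt m\,\big(\hat d_x(a,z)^2+C\tau\big)^{1/2}. \tag{17}
$$

The function $\hat d$ has a positive lower bound on $\Sigma$. For small $\tau$, homogeneity thus yields

$$
\hat E_x(U(x,q))=q,\qquad \ell(U(x,q))\le(\sqrt m+\eta/3)\,\hat d_x(q)\qquad\text{on }K'\times\mathbb R^n.
$$

Put $d_j=d(x(t_j),\xi)$. While $d_j$ is small, Lemma 2(b) bounds the length spent in $[t_j,t_{j+1}]$ by $(\sqrt m+\eta/2)d_j$. Lemma 2(c) then gives

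$$
d_{j+1}\le Cd_j^{3/2}\le d_j/2. \tag{18}
$$

By induction this holds for all $j$ if $\delta$ is small. Hence $\sum_jd_j\le d_0+2Cd_0^{3/2}$, and both estimates follow after decreasing $\delta$.

Feedback (7) defines a continuous strategy, so $P(\xi)\le\sqrt m$.

***Step 2.*** *Theorem 1 for $n=m+1$.*

Here $B_\xi=B^1_\xi$. By (16) and the duality between the operator and nuclear norms, $|B_\xi Z|\le\frac c2\operatorname{tr}|Z|$. Let $e,e'$ be an oriented orthonormal basis of the first plane, so that $B_\xi(e\wedge e')=c$. Replace $w_{Z_2}$ by the circle

$$
\sqrt{4\pi|s|}\,\big(e\cos2\pi t+\operatorname{sign}(s)\,e'\sin2\pi t\big),\qquad s=\frac{B_xZ_2}{B_x(e\wedge e')}.
$$

This circle is continuous in $\zeta$ and has area $s\,e\wedge e'$, so $\hat E_x(U)$ is unchanged. If $K'$ is a small neighborhood of $\xi$, its squared length $4\pi|s|$ is at most $(1+\tau)\,2\pi\operatorname{tr}|Z_2|$. So (17) holds with $1+\tau$ in place of $m-1$ and $2+\tau$ in place of $m$. The rest of Step 1 applies unchanged. This completes the proof of Theorem 1 and gives $P(\xi)\le\sqrt2$.

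In Steps 3–5 we fix $p>P(\xi)$ and apply Lemma 5 to targets $q(\zeta)=\hat E_\xi(v_\zeta)$, for three families of controls $v_\zeta$.

***Step 3.*** *The lower bound for $n=m(m+1)/2$.*

Here $B_\xi$ is an isomorphism, so $\hat E_\xi(u)$ determines $a(u)$ and $A(u)$. For $\zeta=(\Pi,b)\in M_0$, put

$$
\theta=2\pi(1-\|b\|),\qquad v_\zeta(t)=e^{\mathrm i\theta t}\frac b{\|b\|},\qquad \Psi_\zeta u=\big(\widehat{u_\Pi}(\theta+2\pi k)\big)_{k=0}^{m-2}\in\Pi^{m-1}.
$$

For $b=0$, replace $b/\|b\|$ by any unit vector of $\Pi$. The displacement and area of a full circle do not depend on this choice, so $q$ is continuous on $M_0$. Also $\hat d_\xi(q(\zeta))\le1$, and $q(\zeta)\neq0$ because $W_\theta(v_\zeta)=1$.

If $\|b\|=1$, then $q(\zeta)=(b,0)$, and the first component of $\Psi_\zeta u$ is $a(u)_\Pi$. For any $\mathcal V$ satisfying (14), Lemma 4(b) therefore gives a zero of $\Psi_\zeta\mathcal V(q(\zeta))$.

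Take $\zeta$ and $u$ from (15). The planar controls $u_\Pi$ and $v_\zeta$ have the same displacement and area. By (13),

$$
1=W_\theta(v_\zeta)=W_\theta(u_\Pi)\le\frac{\theta}{\theta+2\pi(m-1)}\|u\|_2^2\le\frac{p^2}m .
$$

Thus $P(\xi)\ge\sqrt m$, which proves Theorem 2(c).

***Step 4.*** *The lower bound for $n=m+1$.*

Use the splitting (16), and let $\mathbb S^{m-1}$ be the unit sphere of $\mathbb R^m$. For $\zeta=(\theta,b)\in[0,2\pi]\times\mathbb S^{m-1}$, put

$$
v_\zeta^j=e^{\mathrm i\alpha_j\theta t}b^j\ \ (1\le j\le r),\qquad v_\zeta^0=b^0,\qquad \Psi_\zeta u=\big(\widehat{u^1}(\alpha_1\theta),\dots,\widehat{u^r}(\alpha_r\theta),a(u^0)\big)\in\mathbb R^m .
$$

By (16), the quantity

$$
W(u)=\sum_{j=1}^rW_{\alpha_j\theta}(u^j)+\|a(u^0)\|^2
$$

depends on $u$ only through $\hat E_\xi(u)$. We have $W(v_\zeta)=1$, so $q(\zeta)\ne0$. Also $\hat d_\xi(q(\zeta))\le1$.

Suppose that $\Psi_\zeta\mathcal V(q(\zeta))$ has no zero, for some $\mathcal V$ satisfying (14). It is then a homotopy of maps $\mathbb S^{m-1}\to\mathbb R^m\setminus\{0\}$.

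- At $\theta=0$, the map is at distance less than $1$ from the identity, so it has degree $1$.
- At $\theta=2\pi$, the control $v_\zeta^1$ is a full circle, so $q(\zeta)$ is invariant under the reflection $b^1\mapsto\overline{b^1}$. The map is then invariant too, so it has degree $0$.

This is a contradiction, so Lemma 5 applies. By (15) and (13),

$$
1=W(u)\le\tfrac12\|u\|_2^2\le p^2/2 .
$$

This proves Theorem 2(b).

***Step 5.*** *The lower bound for arbitrary $n$.*

The other components of $B_\xi$ may now detect the mixed areas between the first plane and its complement. This would destroy the reflection symmetry, so we continue the homotopy until those areas vanish.

Write $b=(b^1,b')$ and $u=(u^1,u')$. Let $(\theta,s)$ run along the arc

$$
\Gamma=\big([0,2\pi]\times\{0\}\big)\cup\big(\{2\pi\}\times[0,1]\big).
$$

For $\zeta=(\theta,s,b)\in\Gamma\times\mathbb S^{m-1}$, put

$$
v_\zeta=\big(e^{\mathrm i\theta t}b^1,\ (1+2s\cos2\pi t)\,b'\big),\qquad \theta_1=\theta,\qquad \theta_j=2\arctan\frac{\alpha_j\theta}6\quad(j\ge2),
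$$

$$
\Psi_\zeta u=\big(\widehat{u^1}(\theta_1),\dots,\widehat{u^r}(\theta_r),a(u^0)\big),\qquad 
W(u)=W_\theta(u^1)+2\theta\sum_{j\ge2}\alpha_j\mathcal A(u^j)+3\|a(u')\|^2 .
$$

Again $W(u)$ depends on $u$ only through $\hat E_\xi(u)$. The component $v_\zeta'$ moves along a line, so it has zero area. Hence

$$
W(v_\zeta)=|b^1|^2+3\|b'\|^2\ge\|v_\zeta\|_2^2\ge\hat d_\xi(q(\zeta))^2. \tag{19}
$$

In particular $W(v_\zeta)>0$, so $q(\zeta)\neq0$.

At $(\theta,s)=(2\pi,1)$, the control $v^1_\zeta$ is a loop. Integrating by parts, we see that the mixed entries of $A(v_\zeta)$ vanish, because

$$
\int_0^1(e^{2\pi\mathrm it}-1)(1+2\cos2\pi t)\,dt=0 .
$$

So $q(\zeta)$ is invariant there under $b^1\mapsto\overline{b^1}$. At $(\theta,s)=(0,0)$, we have $q(\zeta)=(b,0)$ and $\Psi_\zeta u=a(u)$. The degree argument of Step 4 applies, and Lemma 5 gives $\zeta$ and $u$ satisfying (15). Here $\theta>0$, since otherwise $b=a(u)=0$.

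For $j\ge2$, we have $\frac{\alpha_j\theta}2\cot\frac{\theta_j}2=3$. Therefore (13) gives

$$
2\theta\alpha_j\mathcal A(u^j)+3|a(u^j)|^2=\frac{\alpha_j\theta}{\theta_j}W_{\theta_j}(u^j)\le\frac{\alpha_j\theta}{\theta_j+2\pi}\|u^j\|_2^2\le p_0^{-2}\|u^j\|_2^2 .
$$

The last inequality holds because $y/(2\pi+2\arctan(y/6))$ increases with $y>0$ and equals $p_0^{-2}$ at $y=2\pi$.

Moreover, $a(u^0)=0$ and $W_\theta(u^1)\le\frac12\|u^1\|_2^2\le p_0^{-2}\|u^1\|_2^2$. Adding these estimates and using (19) and (15), we obtain

$$
\hat d_\xi(q(\zeta))^2\le W(u)\le p_0^{-2}\|u\|_2^2\le p_0^{-2}p^2\,\hat d_\xi(q(\zeta))^2 .
$$

So $p\ge p_0$, and Theorem 2 is proved.

***Step 6.*** *Theorem 3.*

(a) Put $x=x(t_j)$ and $s=\gamma_1\varepsilon\|x-\xi\|$. By Lemma 1(b), one period of (5) has length $O(s^{1/2})$, displacement $\varepsilon a=O(s)$, and area $\varepsilon\iota z+O(s^{3/2})$. Then (10) gives

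$$
x(t_{j+1})=x-\gamma_1\varepsilon(x-\xi)+O(s^{3/2}).
$$

Since $s\le\delta$, the remainder is at most $s/2$ for small $\delta$. Both estimates follow by induction.

(b) Suppose that $N\le m-2$. Adding zero terms, we may take $N=m-2$. Let $u_x$ be one period of the control issued at $x=(X,Z)$, rescaled to $[0,1]$. Put $F(x)=(a,A)=(a(u_x),A(u_x))$. The period map is

$$
T(x)=x+\big(a,\ A+\tfrac12X\wedge a\big).
$$

We use the classical theorem that an asymptotically stable fixed point of a continuous map in $\mathbb R^n$ has fixed point index $1$ [13]. Thus, on a small sphere about the origin, $T(x)-x$ has no zeros and has degree $\pm1$. The homotopy $(a,A+\frac s2X\wedge a)$, $0\le s\le1$, has no zeros either. So $\Phi=F/\|F\|$ is a map of spheres of degree $\pm1$.

Embed $G$ in the target sphere by sending the plane with oriented orthonormal basis $e,e'$ to $(0,e\wedge e')$. For $\Pi\in G$, put

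$$
\sigma(x,\Pi)=\big(\widehat{(u_x)_\Pi}(2\pi\kappa_k)\big)_{k=1}^{m-2}\in\Pi^{m-2}.
$$

If $\Phi(x)=\Pi$, then $(u_x)_\Pi$ is a loop of positive area. By (12) with $\theta=2\pi$, it has a nonzero Fourier coefficient of positive frequency. Hence $\sigma(x,\Pi)\ne0$.

For $m=2$ there are no such coefficients, so $\Phi$ misses $G$. This contradicts $\deg\Phi\ne0$.

Let $m\ge3$, so that $G$ is connected. By compactness, there is $\tau\in(0,1)$ such that $\sigma(x,\Pi)\ne0$ whenever $\|\Phi(x)-\Pi\|\le\tau$. Choose a smooth map $\tilde\Phi$ of the spheres that is transversal to $G$ and within $\tau$ of $\Phi$. Then $M=\tilde\Phi^{-1}(G)$ is a closed oriented manifold.

By transversality, a regular value of $\tilde\Phi|_M:M\to G$ is a regular value of $\tilde\Phi$, with the same preimages and signs. So $\tilde\Phi|_M$ has degree $\pm1$. By Lemma 4(a), the pullback of $\mathcal L^{\oplus(m-2)}$ to $M$ has Euler number $\pm2$. But $x\mapsto\sigma(x,\tilde\Phi(x))$ is a nowhere vanishing section of this pullback, a contradiction.

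***Step 7.*** *Corollary 1.*

We follow the two-loop argument of [12]. While $\xi\in K$ and $x\in K'$, we have $\|\dot\xi\|\le C/\sqrt\mu$. Let $\Delta_j$ be $d(x(t_j),\xi(t_j))$ for feedback (7), and $\|x(t_j)-\xi(t_j)\|$ for feedback (5). Suppose that $\varepsilon/\sqrt\mu$ is small. Then (18) with Lemma 2(b) in the first case, and Theorem 3(a) in the second, give

$$
\Delta_0=0,\qquad \Delta_{j+1}\le\Delta_j/2+C(\varepsilon/\sqrt\mu)^{1/2}.
$$

During $[t_j,t_{j+1}]$, the state moves by at most $C\Delta_j^{1/2}$. So for $\varepsilon\le\bar\varepsilon(\mu)$, we have $\|x(t)-\xi(t)\|\le\mu$ as long as $\xi$ stays in $K$.

Replacing $J(x)$ by $J(\xi)$ therefore changes the right-hand side of (9) by $O(\sqrt\mu)$. Apply Grönwall's inequality, and then expansion (10), which is valid for $C^2$ vector fields. This gives

$$
\xi((k+1)\mu)=\xi(k\mu)-\mu\gamma_2\nabla J(\xi(k\mu))+O(\mu^{3/2}).
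$$

Put $J_k=J(\xi(k\mu))-J^*$. By Taylor's formula and Young's inequality,

$$
J_{k+1}\le J_k-\tfrac12\mu\gamma_2\|\nabla J(\xi(k\mu))\|^2+C\mu^2\le(1-2\lambda\mu)J_k+C\mu^2 .
$$

Hence $J_k\le e^{-2\lambda k\mu}J_0+C\mu$. Within one period, $\xi$ moves by $O(\sqrt\mu)$, so

$$
\|\xi(t)-x^*\|\le\beta\|x^0-x^*\|e^{-\lambda t}+C\sqrt\mu .
$$

For small $\mu$, this keeps $\xi$ in the interior of $K$, so the estimate holds for all $t\ge0$. It remains to choose $\mu$ with $C\sqrt\mu+\mu\le\rho$. ∎
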